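# Graded Hard Thresholding Pursuit: Number of Rejections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal Matching Pursuit never rejects a selected index, and it requires a restricted isometry constant of order $1/\sqrt s$ to guarantee $s$-sparse recovery in $s$ iterations. Graded Hard Thresholding Pursuit may reject its whole index set at every iteration. We ask how much of this freedom is needed, and we show that one rejection per iteration is enough. If $\delta_{2s+1}$ is below a (very small) absolute constant, then all $s$-sparse vectors, whatever their shape, are recovered at iteration $s$. If $\delta_{3n}$ is below the same constant, then for arbitrary data the $n$th residual is within a factor $1+O(\delta_{3n})$ of the best $n$-term error. Both results also hold for Forward-Backward Pursuit with two forward selections and one removal. Larger rejection budgets are treated with milder constants. Finally, for a fixed restricted isometry constant, a number of rejections proportional to $s$ is shown to be unavoidable for the graded algorithm.

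*Key words and phrases:* compressive sensing, uniform sparse recovery, greedy algorithms, partial hard thresholding, Lebesgue-type inequalities.

*AMS classification:* 65F10, 41A46, 94A12.

## 1 Introduction

We consider greedy algorithms that approximate $\mathbf y\in\mathbb C^m$ by a few columns of $\mathbf A\in\mathbb C^{m\times N}$ and whose index set grows by one element per iteration. They are assessed in two situations:

- The idealized one, where $\mathbf y=\mathbf A\mathbf x$ and $\mathbf x$ has $s$ nonzero entries. At least $s$ iterations are needed, and the goal is to succeed with exactly $s$.
- The realistic one, where $\mathbf y$ is arbitrary. The goal is for the $n$th residual to be comparable to $\sigma_n(\mathbf y):=\min\{\|\mathbf y-\mathbf A\mathbf z\|_2:\ \mathbf z \text{ is } n\text{-sparse}\}$.

Our hypotheses involve the restricted isometry constants $\delta_k:=\max_{\operatorname{card}(U)\le k}\|\mathbf A_U^*\mathbf A_U-\mathbf I\|_{2\to2}$.

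For orthogonal matching pursuit (OMP), the first goal is guaranteed when $\delta_{s+1}<1/\sqrt{s+1}$, and this bound is sharp [8]. Conditions independent of $s$ come at the price of extra iterations. A multiple of $s$ suffices [14], for instance $\lceil 2.8s\rceil$ [11], and $(1+\varepsilon)s$ suffices for random coefficients [7]. Likewise, the error $\sigma_n(\mathbf y)$ is reached up to a constant after a multiple of $n$ iterations [2].

Bouchot, Foucart, and Hitczenko [1] introduced graded hard thresholding pursuit (GHTP), a variation of the algorithm of [3]. It takes for $S^n$ an index set of $n$ largest absolute entries of
$$\mathbf u^n:=\mathbf x^{n-1}+\mathbf A^*(\mathbf y-\mathbf A\mathbf x^{n-1}),$$
and for $\mathbf x^n$ the least-squares solution on $S^n$. They proved that $4s$ iterations suffice when $\delta_{9s}\le1/3$. They obtained exactly $s$ iterations for a fixed vector and a random matrix, provided the vector is flat or decays exponentially. A result for flat vectors and an $\ell_1$ loss was recently given in [12].

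In [1, Subsection 6.2], the empirical advantage of (GHTP) over (OMP) is attributed to its ability to reject indices, an ability which also hampers $QR$-updates. This leads us to ask *how many rejections are really needed*. Given a budget $q\ge0$, we start from $S^0=\emptyset$ and $\mathbf x^0=\mathbf 0$ and perform the steps

1. $J^n:=$ index set of $q+1$ largest absolute entries of $\mathbf u^n$ outside $S^{n-1}$ (all remaining indices if there are fewer),
2. $\mathbf z^n:=(\mathbf u^n)_{S^{n-1}\cup J^n}$,
3. $S^n:=$ index set of $n$ largest absolute entries of $\mathbf z^n$ within $S^{n-1}\cup J^n$,
4. $\mathbf x^n:=\operatorname{argmin}\{\|\mathbf y-\mathbf A\mathbf z\|_2,\ \operatorname{supp}(\mathbf z)\subseteq S^n\}$.

Ties may be broken arbitrarily. We call this algorithm (GHTP[$q$]). The *rejected* indices are the elements of $S^{n-1}\setminus S^n$, and there are at most $q$ of them per iteration. The choice $q=0$ gives (OMP), while any $q\ge s$ reproduces the first $s$ iterations of (GHTP).

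Steps 1–3 form the partial hard thresholding operator of Jain, Tewari, and Dhillon [5]. It was analyzed in [5, 10] with an index set of fixed size, and $O(s)$ iterations were obtained in [10]. If step 2 is replaced by the least-squares solution on $S^{n-1}\cup J^n$, we get the forward-backward pursuit of Karahanoglu and Erdogan [6] with forward step $q+1$ and backward step $q$. We denote it by (FBP[$q$]). Its theoretical analysis was left open in [6]. An earlier method with an adaptive number of backward steps appears in [13].

Our main result is that the behavior changes between $q=0$ and $q=1$. With a single rejection per iteration, both goals are met under restricted isometry conditions that do not depend on the sparsity. The guarantees are summarized below, where $\delta$ is the constant bounded in the third column.

| Algorithm | $\mathbf x^s=\mathbf x$ for all $s$-sparse $\mathbf x$ if | For all $\mathbf y$, if | the $n$th residual is at most |
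|---|---|---|---|
| (GHTP[$q$]), (FBP[$q$]), $q\ge1$ | $\delta_{2s+q}\le10^{-8}$ | $\delta_{(q+2)n}\le10^{-8}$ | $(1+15000\,\delta)\,\sigma_n(\mathbf y)$ |
| (GHTP[$q$]), (FBP[$q$]), $q\ge2$ | $\delta_{2s+q}\le1/300$ | $\delta_{(q+2)n}\le1/300$ | $1.2\,\sigma_n(\mathbf y)$ |
| (GHTP) | $\delta_{3s}\le1/9$ | $\delta_{3n}\le1/9$ | $(1+9\delta)\,\sigma_n(\mathbf y)$ |

These are Theorems 4, 5, 6, and 9. The constants are not optimized, and those of the first row have only a qualitative meaning.

An iteration of (GHTP[1]) consists of one product with $\mathbf A^*$ and at most two column insertions and one column deletion in a $QR$-factorization. Its cost therefore has the same order as for (OMP). Yet $m\ge Cs\ln(eN/s)$ Gaussian measurements, which yield the required conditions with high probability [4, Chapter 9], now ensure uniform recovery in $s$ iterations. Section 5 shows that the total number of rejections and the factor $1+O(\delta)$ have the right order in $s$ and in $\delta$, respectively.

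The following notation is used:

- $\mathbf x_T$ is the restriction of $\mathbf x$ to $T$, $\overline T$ is the complement of $T$, and $t_+:=\max\{t,0\}$;
- $X_1\ge X_2\ge\cdots$ are the squared moduli of the entries of $\mathbf x$, and $E_n:=\sum_{j>n}X_j$;
- $R_n:=\|\mathbf y-\mathbf A\mathbf x^n\|_2^2$;
- an index $n$ is a *peak* if $X_n\ge3E_n$.

## 2 Preliminary Results

In this section, $\mathbf y=\mathbf A\mathbf x$ and $\mathbf x$ has exactly $s$ nonzero entries. We relabel the columns so that $|x_j|^2=X_j$. We repeatedly use the fact that
$$\|((\mathbf A^*\mathbf A-\mathbf I)\mathbf h)_U\|_2\le\delta_{\operatorname{card}(U)}\|\mathbf h\|_2\qquad\text{whenever }\operatorname{supp}(\mathbf h)\subseteq U.\tag{1}$$

### 2.1 Analysis of one iteration

The first lemma applies to both (GHTP[$q$]) and (FBP[$q$]). It says that an iteration either produces a nearly optimal index set or uses up its budget, in which case the residual drops by a controlled amount. The descent computation behind (4) follows [5].

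**Lemma 1.** Let $q\ge1$, $1\le n\le s$, and $\delta_{2s+q}\le\delta\le1/300$. Suppose that $R_{n-1}\le\frac75E_{n-1}$.

(a) If $n$ is a peak, then $R_n\le(1+\delta)E_n$.

(b) If $n$ is not a peak, write $X:=X_n$, $E:=E_n$, and
$$P:=\{1,\dots,n\}\setminus S^n,\qquad Q:=S^n\setminus\{1,\dots,n\},\qquad D:=\|\mathbf x_P\|_2^2-\|\mathbf x_Q\|_2^2.$$
With $p:=\operatorname{card}(P)=\operatorname{card}(Q)$, we have
$$pX\le\|\mathbf x_P\|_2^2\le6E,\qquad\|\mathbf x_Q\|_2^2\le E,\qquad R_n\le(1+\delta)(E+D)\le E+D+6\delta E.\tag{2}$$
If moreover $D>23\delta E$, then $p\ge1$ and there are numbers $V_j\ge0$, $j\in P\cup Q$, with
$$\eta:=\sum_{j\in P\cup Q}|V_j-X_j|\le20\,\delta E,\tag{3}$$
such that $\alpha:=\min_{j\in Q}V_j$ and $\beta:=\max_{j\in P}V_j$ satisfy $(1-\delta)\beta>(1+\delta)\alpha$ and
$$R_{n-1}-R_n\ge(q+1)(1-\delta)\beta-q(1+\delta)\alpha.\tag{4}$$

*Proof.* Write $T=S^{n-1}$, $T'=S^n$, $J=J^n$, $\mathbf u=\mathbf u^n$, and $\mathbf z=\mathbf z^n$. The set $U:=\operatorname{supp}(\mathbf x)\cup T\cup J$ has at most $2s+q$ elements. Let $\mathbf v$ be equal to $\mathbf z$ on $T\cup J$, to $\mathbf u$ on the rest of $U$, and to zero elsewhere. Setting $H^2:=R_{n-1}/(1-\delta)\le1.41E_{n-1}$, we have
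$$\|\mathbf x_{\overline T}\|_2\le\|\mathbf x-\mathbf x^{n-1}\|_2\le H .$$

Since $\mathbf u-\mathbf x=(\mathbf A^*\mathbf A-\mathbf I)(\mathbf x-\mathbf x^{n-1})$, (1) gives $\|(\mathbf u-\mathbf x)_U\|_2\le\delta H$, as well as $|u_j-x_j|\le\delta H$ for every $j$. For (FBP[$q$]), the normal equations show that $\mathbf z-\mathbf x$ agrees with $(\mathbf A^*\mathbf A-\mathbf I)(\mathbf x-\mathbf z)$ on $T\cup J$. Moreover, $\|\mathbf x-\mathbf z\|_2\le H$, because $\|\mathbf y-\mathbf A\mathbf z\|_2^2\le R_{n-1}$. Thus, for both algorithms,
$$\omega:=\|\mathbf v-\mathbf x\|_2\le\sqrt2\,\delta H.\tag{5}$$

(a) Here $H^2\le1.41\cdot\frac43X_n<2X_n$, so $T$ misses at most one index of $\{1,\dots,n\}$. Hence $T=\{1,\dots,n\}\setminus\{i\}$ for some $i\le n$. The entries of $\mathbf u$ and $\mathbf v$ differ from those of $\mathbf x$ by at most $|x_n|/150$, while $|x_j|\le|x_n|/\sqrt3$ for $j>n$. Therefore $i\in J$ and $T'=\{1,\dots,n\}$. It follows that $R_n\le\|\mathbf A\mathbf x_{\overline{T'}}\|_2^2\le(1+\delta)E_n$.

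(b) Here $E_{n-1}<4E$, so $H\le2.38\sqrt E$ and $\omega\le3.4\,\delta\sqrt E$. Step 3 ensures that $\|\mathbf v_{T'}\|_2\ge\|\mathbf v_T\|_2$, i.e., $\|\mathbf v_{\overline{T'}}\|_2\le\|\mathbf v_{\overline T}\|_2$. Consequently,
$$\sqrt{E+D}=\|\mathbf x_{\overline{T'}}\|_2\le\|\mathbf x_{\overline T}\|_2+2\omega\le\sqrt{6E}.$$
All the inequalities in (2) follow. With $V_j:=|v_j|^2$, the Cauchy–Schwarz inequality gives $\eta\le\omega(2\sqrt{7E}+\omega)\le20\delta E$, which is (3).

Now assume that $D>23\delta E$, so that $p\ge1$. If we had $(1-\delta)\beta\le(1+\delta)\alpha$, then $p\alpha\le E+\eta$ would give
$$D\le p(\beta-\alpha)+\eta\le\frac{2\delta}{1-\delta}(E+\eta)+\eta\le23\delta E,$$
a contradiction. Hence $(1-\delta)\beta>(1+\delta)\alpha$, and in particular $\beta>\alpha$.

An index $i\in P$ with $V_i=\beta$ cannot belong to $T\cup J$, since step 3 would not discard it while keeping all of $Q$. Thus $|u_i|^2=\beta$, and $J$ consists of $q+1$ indices with $|u_j|^2\ge\beta$. The discarded set $L:=(T\cup J)\setminus T'$ consists of $q$ indices with $|z_j|^2\le\alpha$. To prove (4), it is therefore enough to show that
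$$\|\mathbf y-\mathbf A\mathbf z_{T'}\|_2^2\le R_{n-1}-(1-\delta)\|\mathbf u_J\|_2^2+(1+\delta)\|\mathbf z_L\|_2^2.\tag{6}$$
The residual $\mathbf r:=\mathbf y-\mathbf A\mathbf x^{n-1}$ satisfies $(\mathbf A^*\mathbf r)_T=\mathbf 0$ and $(\mathbf A^*\mathbf r)_J=\mathbf u_J$.

For (GHTP[$q$]), the inequality $\beta>\alpha$ forces $L\subseteq T$, and $\mathbf z_{T'}=\mathbf x^{n-1}+\mathbf u_J-\mathbf z_L$. The left-hand side of (6) then equals $R_{n-1}-2\|\mathbf u_J\|_2^2+\|\mathbf A(\mathbf u_J-\mathbf z_L)\|_2^2$, and (6) follows.

For (FBP[$q$]), the left-hand side equals $\|\mathbf y-\mathbf A\mathbf z\|_2^2+\|\mathbf A\mathbf z_L\|_2^2$ by orthogonality. We conclude by means of $\|\mathbf y-\mathbf A\mathbf z\|_2^2\le\|\mathbf r-\mathbf A\mathbf u_J\|_2^2\le R_{n-1}-(1-\delta)\|\mathbf u_J\|_2^2$. $\square$

### 2.2 Construction of a barrier

It is natural to try to propagate a bound $R_n\le KE_n$. This works for $q\ge2$, but the case $q=1$ is critical.

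**Remark 2.** Let $\mathbf A=\mathbf I$, $q=1$, and $K>1$. Let $\mathbf x$ have $k+1$ entries with $X_j=1$ and $k$ entries with $X_j=b:=(k+1-K)/(Kk)$. If $S^k$ consists of the small entries, then $R_k=KE_k$, while $R_{k+1}-KE_{k+1}=b+K-2$. For large $k$, the latter is close to $K+1/K-2>0$. Thus the bound $R_n\le KE_n$ is not preserved from one iteration to the next, for any $K>1$.

The obstruction is a long run of equal entries lying slightly below $X_n$. We use instead a barrier $E_n+\sum_{j>n}d_j$ which descends more slowly just before such a run and compensates during the run.

**Lemma 3.** Let $0<\varepsilon\le10^{-3}$. There are numbers $d_n\in[\varepsilon X_n,\frac{25}{24}\varepsilon X_n]$ such that, for every $n\le s$ which is not a peak,
$$\Phi_n:=\sum_{j>n}\Big(d_n-\tfrac12|X_n-d_n-X_j|\Big)_+\le\sum_{j>n}d_j-\frac{\varepsilon}{240}E_n.\tag{7}$$

*Proof.* The *mass* of an index set is the sum of the $X_j$ over this set. We call $n$ a *plateau* if the set $\{j>n:X_j\ge(1-\varepsilon/2)X_n\}$ has mass at least $E_n/3$. Let $g_n:=25/24$ if $n$ is a peak or a plateau, let $g_n:=1$ otherwise, and define $d_n:=\varepsilon g_nX_n$.

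Fix $n\le s$ which is not a peak, and write $E=E_n$. For $j>n$, set
$$t_j:=\frac{X_n-X_j}{\varepsilon X_n},\qquad\varphi_j:=\Big(g_n-\tfrac12|g_n-t_j|\Big)_+ ,$$
so that $\Phi_n=\varepsilon X_n\sum_{j>n}\varphi_j$. If $\varphi_j>0$, then $t_j<25/8$, hence $X_n\le(1+4\varepsilon)X_j$. Therefore $\Phi_n\le\varepsilon(1+4\varepsilon)M$, where $M:=\sum_{j>n}\varphi_jX_j$. With $W:=\sum_{j>n}g_jX_j\ge E$, we claim that
$$M\le\min\{E,\ W-E/120\}.\tag{8}$$
This implies (7), because it yields $\Phi_n\le\varepsilon(W-E/120+4\varepsilon E)\le\varepsilon W-\varepsilon E/240$.

Suppose first that $n$ is a plateau. Then $\varphi_j\le g_n-1/4$ on a set of mass at least $E/3$. Thus $M\le(25/24-1/12)E=23E/24$, and (8) holds.

Suppose next that $n$ is not a plateau. Then $g_n=1$, so $M\le E$. Consider the band $B:=\{j>n:|t_j-1|\le1/5\}$, and let $\mu$ be the mass of $\{j>n\}\setminus B$. Outside $B$ we have $\varphi_j\le9/10$. Hence, if $\mu\ge E/12$, then $M\le E-E/120$ and (8) holds.

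It remains to treat the case $\mu<E/12$. Any two indices $i,j\in B$ satisfy
$$\frac{X_i}{X_j}\ge\frac{1-6\varepsilon/5}{1-4\varepsilon/5}\ge1-\frac\varepsilon2 .$$
Let $j$ be the smallest index of $B$ with $g_j=1$, if there is one, and let $\nu$ be the mass of $\{i\in B:i>j\}$. Since $j$ is not a plateau, we have $\nu<E_j/3$. Together with $E_j\le\nu+\mu$, this gives $E_j<3\mu/2$. Since $j$ is not a peak, we also have $X_j<3E_j$, so that $X_j+\nu<\frac{10}3E_j<5\mu$.

Thus the indices of $B$ with $g_i=1$ have mass at most $5\mu$, and those with $g_i=25/24$ have mass at least $E-6\mu>E/2$. We deduce that $W\ge E+E/48\ge M+E/48$, which proves (8). $\square$

## 3 Uniform Recovery with a Limited Number of Rejections

The results of this section hold for both (GHTP[$q$]) and (FBP[$q$]). We begin with the idealized situation. Under our hypotheses, $\mathbf x^{n-1}=\mathbf x$ implies $\mathbf z^n=\mathbf x$ and then $\mathbf x^n=\mathbf x$. The proofs may therefore assume that $\mathbf x$ has exactly $s$ nonzero entries. The simpler case of two or more rejections comes first.

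**Theorem 4.** Let $q\ge2$ and suppose that
$$\delta_{2s+q}\le\frac1{300}.$$
Then, for every $s$-sparse $\mathbf x\in\mathbb C^N$, the iterates produced from $\mathbf y=\mathbf A\mathbf x$ satisfy $R_n\le\frac75E_n$ for all $n\le s$. In particular, $\mathbf x^s=\mathbf x$.

*Proof.* Take $\delta=1/300$ and proceed by induction, starting from $R_0\le(1+\delta)E_0$. Lemma 1(a) deals with peaks, so we adopt the notation of Lemma 1(b).

If $D\le0.395E$, then (2) gives $R_n\le\frac75E$. Otherwise $D>23\delta E$ and (4) applies. Its right-hand side increases with $q$, so
$$R_{n-1}-R_n\ge G:=3(1-\delta)\beta-2(1+\delta)\alpha .$$
By (3), we have $pG\ge2.99\|\mathbf x_P\|_2^2-2.007\|\mathbf x_Q\|_2^2-0.2E$. Hence
$$pG-\tfrac75\|\mathbf x_P\|_2^2\ge1.59\,D-0.417\|\mathbf x_Q\|_2^2-0.2E\ge(0.628-0.617)E>0.$$
Since $\|\mathbf x_P\|_2^2\ge pX$, we obtain $G\ge\frac75X$, and in turn $R_n\le\frac75(E_{n-1}-X)=\frac75E_n$.

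Finally, $E_s=0$ gives $\mathbf A\mathbf x^s=\mathbf A\mathbf x$, and $\delta_{2s}<1$ gives $\mathbf x^s=\mathbf x$. $\square$

We now turn to the main result, which includes the case of a single rejection.

**Theorem 5.** Let $q\ge1$ and suppose that
$$\delta_{2s+q}\le\delta\le10^{-8}.$$
Then, for every $s$-sparse $\mathbf x\in\mathbb C^N$, the iterates produced from $\mathbf y=\mathbf A\mathbf x$ satisfy $R_n\le(1+28125\,\delta)E_n$ for all $n\le s$. In particular, $\mathbf x^s=\mathbf x$.

*Proof.* By a limiting argument, we may assume that $\delta>0$. We apply Lemma 3 with $\varepsilon:=27000\,\delta$ and set
$$\Psi_n:=E_n+\sum_{j>n}d_j,\qquad\text{so that}\qquad(1+\varepsilon)E_n\le\Psi_n\le(1+28125\,\delta)E_n\le\tfrac75E_n.$$
We prove by induction that $R_n\le\Psi_n$. This holds for $n=0$. Suppose that it holds for $n-1$, so that Lemma 1 applies. If $n$ is a peak, Lemma 1(a) concludes. Otherwise, we adopt the notation of Lemma 1(b) and write $d=d_n$.

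If $D\le23\delta E$, then (2) gives $R_n\le(1+29\delta)E\le\Psi_n$. We thus assume that $D>23\delta E$. By (4),
$$R_{n-1}-R_n\ge G:=2(1-\delta)\beta-(1+\delta)\alpha .$$
If $G\ge X+d=\Psi_{n-1}-\Psi_n$, we are done again.

We are left with the case $G<X+d$, in which we show that the excess $D$ is small. From $(1-\delta)\beta<G$, we get $\alpha<\beta\le1.01X$, and therefore
$$2\beta-\alpha=G+\delta(2\beta+\alpha)\le X+d+4\delta X.\tag{9}$$
Moreover, $p\beta\ge\|\mathbf x_P\|_2^2-\eta$ gives
$$\beta\ge X-\eta/p.\tag{10}$$
For $j\in Q$, set $\theta_j:=V_j-(X-d)$. Using $V_j\ge\alpha$ together with (9) and (10), we obtain
$$\beta-V_j\le\frac{2\beta-\alpha-V_j}2\le d-\frac{\theta_j}2+2\delta X,$$
$$\theta_j\ge\alpha-X+d\ge2\beta-2X-4\delta X\ge-\xi,\qquad\text{where }\xi:=\frac{2\eta}p+4\delta X .$$
The second line implies that $\theta_j\ge|\theta_j|-2\xi$. Substituting this in the first line yields
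$$\beta-V_j\le d-\frac12|X-d-X_j|+\frac12|V_j-X_j|+\frac{2\eta}p+6\delta X .$$
Summing over $j\in Q$ and invoking (2) and (3), we arrive at
$$D\le\sum_{j\in Q}(\beta-V_j)+\eta\le\Phi_n+\frac72\eta+6\delta pX\le\Phi_n+106\,\delta E .$$
Since $\varepsilon/240\ge112\,\delta$, we conclude from (2) and (7) that
$$R_n\le E+\Phi_n+112\,\delta E\le E+\sum_{j>n}d_j=\Psi_n .$$
This completes the induction. The equality $\mathbf x^s=\mathbf x$ follows as in Theorem 4. $\square$

The realistic situation reduces to the idealized one, because a limited budget lets the algorithm select only a few columns.

**Theorem 6.** Let $q\ge1$, $n\ge1$, and $\delta:=\delta_{(q+2)n}$. For every $\mathbf y\in\mathbb C^m$,
$$\|\mathbf y-\mathbf A\mathbf x^n\|_2\le K\,\sigma_n(\mathbf y),$$
where $K=1+15000\,\delta$ if $\delta\le10^{-8}$, and $K=1.2$ if $q\ge2$ and $\delta\le1/300$.

*Proof.* Let $\mathbf x^\sharp$ be an $n$-sparse vector attaining $\sigma_n(\mathbf y)$. The set $U:=\operatorname{supp}(\mathbf x^\sharp)\cup J^1\cup\dots\cup J^n$ has at most $(q+2)n$ elements and contains $S^1,\dots,S^n$. Write $\mathbf y=\mathbf A\mathbf x+\mathbf e$ with $\operatorname{supp}(\mathbf x)\subseteq U$ and $(\mathbf A^*\mathbf e)_U=\mathbf 0$.

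Removing $\mathbf e$ changes neither the correlations with the columns indexed by $U$ nor the least-squares solutions on subsets of $U$. Hence $\mathbf x^1,\dots,\mathbf x^n$ are also iterates of the algorithm run with the matrix $\mathbf A_U$ and the data $\mathbf A\mathbf x$, for a suitable choice of ties.

The restricted isometry constants of $\mathbf A_U$ of all orders are at most $\delta$. With $K'=1+28125\,\delta$ or $K'=7/5$, Theorem 5 or Theorem 4 gives
$$\|\mathbf A(\mathbf x-\mathbf x^n)\|_2^2\le K'E_n\le K'\|\mathbf x-\mathbf x^\sharp\|_2^2\le\frac{K'}{1-\delta}\|\mathbf A(\mathbf x-\mathbf x^\sharp)\|_2^2 .$$
Adding $\|\mathbf e\|_2^2$, we obtain $\|\mathbf y-\mathbf A\mathbf x^n\|_2^2\le K'\sigma_n(\mathbf y)^2/(1-\delta)$. In both cases, $K'/(1-\delta)\le K^2$. $\square$

**Corollary 7.** Suppose that either hypothesis of Theorem 6 holds with $n=s$. If $\mathbf y=\mathbf A\mathbf x+\mathbf e$ for an $s$-sparse $\mathbf x$ and any $\mathbf e\in\mathbb C^m$, then
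$$\|\mathbf x-\mathbf x^s\|_2\le2.21\,\|\mathbf e\|_2 .$$
If moreover $X_s>0$ and $\|\mathbf e\|_2\le0.45\sqrt{X_s}$, then $S^s=\operatorname{supp}(\mathbf x)$.

*Proof.* We have $\sigma_s(\mathbf y)\le\|\mathbf e\|_2$ and $K\le1.2$, so that $\sqrt{1-\delta}\,\|\mathbf x-\mathbf x^s\|_2\le\|\mathbf y-\mathbf A\mathbf x^s\|_2+\|\mathbf e\|_2\le2.2\|\mathbf e\|_2$. Under the extra assumption, $\|\mathbf x-\mathbf x^s\|_2<\sqrt{X_s}$, so no index of $\operatorname{supp}(\mathbf x)$ is missing from $S^s$. $\square$

Unlike [1, Theorem 8], the error bound needs no smallness assumption on $\mathbf e$. Compressible vectors are therefore covered by absorbing their tail into $\mathbf e$.

## 4 Uniform Recovery with an Unlimited Number of Rejections

For the original (GHTP), the order $(q+2)n$ in Theorem 6 is too large to be useful. A direct argument gives the order $3n$ and better constants. In this section, $\mathbf y$ is arbitrary, $r_n:=\sqrt{R_n}$, and $\sigma_n:=\sigma_n(\mathbf y)$. Part (a) below adapts the thresholding estimates of [1, 3].

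**Lemma 8.** If $\delta_{3n}\le\delta<1$ and $\kappa:=\sqrt{(1+\delta)/(1-\delta)}$, then the iterates of (GHTP) satisfy:

(a) $r_n\le\kappa\,(\sigma_n+\sqrt2\,\delta\,r_{n-1})$;

(b) either $r_n=\sigma_n$ or $(1-\delta)\sigma_{n-1}^2\le r_n^2+\sigma_n^2$.

*Proof.* Let $T$ be an index set of size $n$ on which $\sigma_n$ is attained, and set $P:=T\setminus S^n$ and $Q:=S^n\setminus T$.

(a) With $U:=T\cup S^{n-1}\cup S^n$, write $\mathbf y=\mathbf A\mathbf x+\mathbf e$, where $\operatorname{supp}(\mathbf x)\subseteq U$ and $(\mathbf A^*\mathbf e)_U=\mathbf 0$. By (1), the vector $\mathbf w:=(\mathbf u^n-\mathbf x)_U$ satisfies
$$\|\mathbf w\|_2\le\delta\|\mathbf x-\mathbf x^{n-1}\|_2\le\frac{\delta\,r_{n-1}}{\sqrt{1-\delta}}.$$
From $\|\mathbf u^n_P\|_2\le\|\mathbf u^n_Q\|_2$, we get $\|\mathbf x_P\|_2\le\|\mathbf x_Q\|_2+\sqrt2\|\mathbf w\|_2$, hence $\|\mathbf x_{\overline{S^n}}\|_2\le\|\mathbf x_{\overline T}\|_2+\sqrt2\|\mathbf w\|_2$. We also have
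$$r_n^2\le(1+\delta)\|\mathbf x_{\overline{S^n}}\|_2^2+\|\mathbf e\|_2^2,\qquad\sigma_n^2\ge(1-\delta)\|\mathbf x_{\overline T}\|_2^2+\|\mathbf e\|_2^2 .$$
The triangle inequality in $\mathbb R^2$ now gives $r_n\le\kappa\sigma_n+\sqrt{2(1+\delta)}\,\|\mathbf w\|_2$, which implies (a).

(b) Suppose that $S^n\ne T$, and let $\Pi$ be the orthogonal projector annihilating the span of the columns indexed by $S^n\cap T$. This set has at most $n-1$ elements, so $\|\Pi\mathbf y\|_2\ge\sigma_{n-1}$. For $\mathbf z$ supported on $P\cup Q$, we have
$$(1-\delta)\|\mathbf z\|_2^2\le\|\Pi\mathbf A\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2 .$$
Let $\mathbf a$ and $\mathbf b$ be the orthogonal projections of $\Pi\mathbf y$ onto the ranges of $\Pi\mathbf A_P$ and $\Pi\mathbf A_Q$, and set $Z:=\|\mathbf a\|_2^2+\|\mathbf b\|_2^2$. Since $P$ and $Q$ are disjoint, the previous bounds give $(1-\delta)\|\mathbf a+\mathbf b\|_2^2\le(1+\delta)\|\mathbf a-\mathbf b\|_2^2$, that is, $\|\mathbf a+\mathbf b\|_2^2\le(1+\delta)Z$.

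As $Z=\langle\Pi\mathbf y,\mathbf a+\mathbf b\rangle$, we deduce that $Z\le(1+\delta)\|\Pi\mathbf y\|_2^2$. Thus
$$r_n^2+\sigma_n^2=2\|\Pi\mathbf y\|_2^2-Z\ge(1-\delta)\sigma_{n-1}^2 .\qquad\square$$

**Theorem 9.** If $\delta_{3n}\le\delta\le1/9$, then for every $\mathbf y\in\mathbb C^m$ the $n$th iterate of (GHTP) satisfies
$$\|\mathbf y-\mathbf A\mathbf x^n\|_2\le(1+9\delta)\,\sigma_n(\mathbf y).$$
In particular, if $\delta_{3s}\le1/9$ and $\mathbf y=\mathbf A\mathbf x+\mathbf e$ with $\mathbf x$ $s$-sparse, then $\|\mathbf x-\mathbf x^s\|_2\le3.2\,\|\mathbf e\|_2$.

*Proof.* Set $K:=1+9\delta$ and proceed by induction, starting from $r_0=\sigma_0$. Suppose that $r_{n-1}\le K\sigma_{n-1}$ but $r_n>K\sigma_n$. Lemma 8(b) gives $r_{n-1}\le r_n\sqrt{(K^2+1)/(1-\delta)}$. Inserting this in Lemma 8(a) and multiplying by $K/r_n$ leads to
$$K<f(\delta):=\kappa\left(1+\sqrt2\,\delta K\sqrt{\frac{K^2+1}{1-\delta}}\right).$$
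The function $f$ is convex on $[0,1/9]$, since it is built from sums and products of nonnegative increasing convex functions of $\delta$. As $f(0)=1$ and $f(1/9)=\sqrt5/2+5/6<2$, we have $f(\delta)\le1+9\delta=K$, a contradiction.

The last assertion follows as in Corollary 7, with the constant $3/\sqrt{8/9}<3.2$. $\square$

It was anticipated in [1] that $s$ iterations of (GHTP) should recover a fixed vector of any shape from random measurements. Theorem 9 shows that this even holds for all $s$-sparse vectors simultaneously.

## 5 Lower Bounds

We finally show that, for a fixed restricted isometry constant, the budget of (GHTP[1]) can be reduced by at most a constant factor. The building block is a variation of the counterexample for (OMP) given in [9].

**Proposition 10.** Let $0<\delta<1$, $k:=\lfloor\delta^{-2}\rfloor+1$, and $s\ge k$. There exist a matrix whose restricted isometry constants are all at most $\delta$ and a vector $\mathbf x$ with $s$ nonzero entries such that the following holds. For any $q\ge0$, every run of (GHTP[$q$]) on $\mathbf y=\mathbf A\mathbf x$ achieving $\mathbf x^s=\mathbf x$ makes at least $\lfloor s/k\rfloor$ rejections.

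*Proof.* In $\mathbb R^{k+1}$, consider $\mathbf f=(1,0,\dots,0)^\top$, $\mathbf g=(0,1,\dots,1)^\top$, and
$$\mathbf G:=\mathbf I+\frac{\delta}{\sqrt k}\,(\mathbf f\mathbf g^\top+\mathbf g\mathbf f^\top).$$
The eigenvalues of $\mathbf G$ lie in $[1-\delta,1+\delta]$, and $\mathbf G\mathbf g=(\delta\sqrt k,1,\dots,1)^\top$ with $\delta\sqrt k>1$.

Let $\mathbf A$ be block diagonal, with $\lfloor s/k\rfloor$ blocks $\mathbf G^{1/2}$ and an identity block of size $s-k\lfloor s/k\rfloor$. Let $\mathbf x$ be equal to $\mathbf g$ on each block $\mathbf G^{1/2}$ and to $1$ elsewhere.

As long as $S^{n-1}$ avoids one of the blocks $\mathbf G^{1/2}$, the vector $\mathbf u^n$ equals $\mathbf G\mathbf g$ on it. The first set $S^n$ meeting this block therefore contains its leading index, which lies outside $\operatorname{supp}(\mathbf x)$. Since $\mathbf x^s=\mathbf x$ forces $S^s=\operatorname{supp}(\mathbf x)$, each of these $\lfloor s/k\rfloor$ indices is eventually rejected. $\square$

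**Remark 11.** The factors $1+O(\delta)$ in Theorems 6 and 9 cannot be replaced by $1+o(\delta)$. Take $n=1$ and $\mathbf A=\operatorname{diag}(\sqrt{1-\delta},\sqrt{1+\delta})$. Use $\mathbf y=(\sqrt{1+\delta},\sqrt{1-\delta})^\top$ for (GHTP[$q$]) and (GHTP), and $\mathbf y=(\sqrt{1-\delta},\sqrt{1+\delta})^\top$ for (FBP[$q$]) with $q\ge1$. In each case the two indices are tied, and one of them leaves a residual of norm $\sqrt{(1+\delta)/(1-\delta)}\;\sigma_1(\mathbf y)\ge(1+\delta)\sigma_1(\mathbf y)$. An arbitrarily small perturbation of $\mathbf y$ forces this choice.

We have not determined the largest restricted isometry constant for which one rejection per iteration suffices, nor the optimal dependence on $\delta$ of the total number of rejections.
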